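# The Critical Dwell Time for Size-Independent Error Bounds in Open Multi-agent Systems over Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents may join an open network if its error is to remain bounded independently of its size. The agents are single integrators coupled over a switching signed digraph, possibly with several leader groups. A newcomer's state may exceed the present states in modulus by at most $\delta$. Each topology is assigned influence weights and an effective resistance, and the average dwell time $\tau$ is measured per unit of weight gained. On reciprocal graphs, $\tau$ is the time per new follower, and rewiring needs no dwell time. We prove that, over all systems of resistance at most $R$, the time average of the worst agent's containment error has a size-independent bound if and only if $\tau>R/4$. On reciprocal graphs with at most $N$ followers, the worst ultimate error is of order $\delta\ln N$ above this threshold and at least a power of $N$ below it. We also give upper and lower bounds, exponential in $R/\tau$, for every individual unweighted cooperative reciprocal topology when $\tau>16$.

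**Index Terms.** Open multi-agent systems, signed networks, switched systems, average dwell time, effective resistance.

## I. Introduction

An open multi-agent system (OMAS) has no fixed membership. Users enter and quit a social network while friendships turn into rivalries, and robots rotate in and out of a team while their links are reassigned. Every newcomer brings an error. A newcomer that takes its initial state from another agent also inherits that agent's error. The basic design question is how often this may happen before the errors pile up.

Random arrivals were studied for gossiping in [1], with performance limits in [2] and graphon topologies in [3]. A stability theory for contractive OMAS, in a size-normalized distance, is given in [4]. In [5], an OMAS is treated as a switched system of varying dimension, and practical stability follows from an average dwell-time condition. This approach was carried over to the signed protocol of [6], for undirected graphs in [7] and for digraphs with multiple leader groups in [8], which is our starting point. Robot formations with finitely many modes are treated in [9].

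The dwell-time conditions of [5], [7]–[9] are only sufficient. They also restrict every change of topology, and they involve the slowest decay rate of each mode. For instance, the dwell time required in [8] grows at least linearly with the number of agents when a single follower listens to the leader, even if the followers form a complete graph.

Here we identify the dwell time that is actually needed. It is set by an effective resistance $R$, which can stay bounded while the slowest eigenvalue tends to zero. We allow infinitely many modes and an unbounded population, and we assume that newcomers overshoot the present states by at most $\delta$.

- If $\tau>R/4$, the time-averaged containment error of the worst agent has a size-independent bound (Theorem 1). This covers signed digraphs with changes of signs, directions and roles. Only increases of the influence weights count towards the dwell time.
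- If $\tau\le R/4$, this average can be infinite, even on unweighted cooperative reciprocal graphs. If $\tau<R/4$, the error with $N$ followers can stay above $\delta N^\alpha$ forever (Theorem 2).
- For every unweighted cooperative reciprocal topology, with agents relabelled freely and $\tau>16$, the worst ultimate error is $\delta\exp[(1+O(\tau^{-1/2}))R/\tau+O(\ln N)]$ (Theorem 3).

Several of our tools are classical. Convex sums are known comparison functions for averaging [10], and exponential potentials are standard in load balancing [11]. The edgewise inequalities in Lemma 1 adapt those behind logarithmic Sobolev estimates [12]. Effective resistance is known to govern consensus under additive noise [13], [14], and it appears in dynamic averaging [15]. Random walks on changing graphs are known to behave well when the stationary distribution is fixed [16], [17]. What we add is the balance between resistance and inherited errors, and a multiscale construction showing that the resulting constant is exact.

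## II. Preliminaries

*Notation:* $r_+=\max\{r,0\}$, $\mathbf 1$ is the vector of ones, $\mathbf 1_S$ is the indicator of $S$, and $\mathrm e_i$ is a coordinate vector. Scalar functions and inequalities act on vectors entrywise.

### A. Signed digraphs

A signed digraph has real weights $a_{ij}$, with $a_{ii}=0$ and $a_{ij}\ne0$ when $i$ listens to $j$. We assume $a_{ij}a_{ji}\ge0$, so every adjacent pair has a sign $s_{ij}=s_{ji}\in\{\pm1\}$. The digraph is *unweighted* if $a_{ij}\in\{0,\pm1\}$ and *cooperative* if $a_{ij}\ge0$. It is *structurally balanced* if $s_{ij}=\varsigma_i\varsigma_j$ for some $\varsigma_i\in\{\pm1\}$.

The nodes are split into a possibly empty set $\mathcal L$ of leaders and a nonempty set $\mathcal F$ of followers. No leader listens to a follower. For example, $\mathcal L$ may be the union of the leader groups of [8], which are the strongly connected components without incoming edges.

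The signed Laplacian $L$ has diagonal entries $\sum_j|a_{ij}|$ and off-diagonal entries $-a_{ij}$. Its follower block is $L_{\mathcal F}$.

### B. Influence weights and resistance

Represent all leaders by one node $0$. Given $\mu\in[1,\infty)^{\mathcal F}$, define for $i,j\in\mathcal F$

$$c_{ij}=\mu_i|a_{ij}|,\qquad c_{i0}=\mu_i\sum_{j\in\mathcal L}|a_{ij}|,\qquad c_{0i}=c_{i0}+\sum_{j\in\mathcal F}(c_{ij}-c_{ji}).$$

We call $\mu$ a vector of *influence weights* if $c_{0i}\ge0$ for all $i$. Equivalently, $\bar L^\top\mu\ge0$, where $\bar L$ is the follower block of the Laplacian of $[|a_{ij}|]$. Such weights exist in the following cases.

- If every follower is reachable from a leader, $\bar L$ is a nonsingular M-matrix, and a multiple of $\bar L^{-\top}\mathbf 1$ works.
- If the digraph is leaderless and strongly connected, a suitably scaled positive left null vector of $\bar L$ works.
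- If no follower has larger weighted out-degree than in-degree, $\mu=\mathbf 1$ works.

A *mode* $\phi$ consists of a signed digraph, its leader set and a choice of influence weights. It is *reciprocal* if $a_{ij}=a_{ji}$ for all $i,j\in\mathcal F$ and $\mu=\mathbf 1$.

**Definition 1.** For $i,j\in\mathcal F\cup\{0\}$, let $w_{ij}=\min\{c_{ij},c_{ji}\}+\frac18|c_{ij}-c_{ji}|$. For $f\in\mathbb R^{\mathcal F}$, let

$$\mathcal E_\phi(f)=\sum_{\{i,j\}\subset\mathcal F}w_{ij}(f_i-s_{ij}f_j)^2+\sum_{i\in\mathcal F}w_{i0}f_i^2 .$$

The *resistance* of the mode is $R_\phi=\sup_{f\ne0}\|f\|_\infty^2/\mathcal E_\phi(f)$.

The resistance is finite if every follower is reachable from a leader. It is also finite if the digraph is leaderless, strongly connected and not structurally balanced.

For a reciprocal mode, $\mathcal E_\phi(f)=f^\top L_{\mathcal F}f$, so $R_\phi=\max_i[L_{\mathcal F}^{-1}]_{ii}$. If the mode is also cooperative, this is the largest electrical resistance between a follower and the grounded leaders. By Thomson's principle, the resistance from a follower is the least energy of a unit flow from it to the leaders [18, Ch. 2].

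## III. Model and Problem Formulation

Let $\sigma(t)$ be the mode at time $t$. It changes at instants $0<t_1<t_2<\cdots$ with no finite accumulation point, and all signals are right-continuous. Between these instants,

$$\dot x_i=-\sum_j|a_{ij}|\,(x_i-s_{ij}x_j),\qquad x_i\in\mathbb R. \tag{1}$$

At a switch, agents may join or leave, and edges, signs and roles may change. Agents that stay keep their states. Set $\mu_i(t)=0$ if $i$ is not a follower at time $t$, and define the *turnover*

$$q_l=\sum_i\big(\mu_i(t_l)-\mu_i(t_l^-)\big)_+ .$$

Fix $\delta,\tau,R>0$ and $Q\ge1$.

**Assumption 1.** An agent $i$ that joins at $t_l$ satisfies $|x_i(t_l)|\le\max_j|x_j(t_l^-)|+\delta$.

**Assumption 2.** For all $s\le t$, we have $\sum_{t_l\in[s,t]}q_l\le Q+(t-s)/\tau$.

**Assumption 3.** For all $t$, we have $R_{\sigma(t)}\le R$.

Assumption 1 holds if each newcomer has an edge to an incumbent with $|x_i-s_{ij}x_j|\le\delta$. It does not bound the states a priori.

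Assumption 2 is an average dwell-time condition. When $\mu=\mathbf 1$ in all modes, $q_l$ counts new followers, so the condition does not restrict departures, rewiring or sign changes. On general digraphs these events may force the weights to increase, and they are charged accordingly.

Let $b(t)$ be the largest modulus that any agent has had while a leader, up to time $t$. Put $b(t)=0$ if there has been no leader. The *containment error* and its time average are

$$m(t)=\max_i\big(|x_i(t)|-b(t)\big)_+,\qquad \langle m\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tm(t)\,dt .$$

Thus $m$ measures the distance to bipartite containment or, without leaders, to trivial consensus. Bipartite consensus is treated in Corollary 1.

Along (1), the largest modulus does not increase, either among all agents or among the leaders. Hence $b$ is constant between switches, and we have the following property.

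**(M)** The error $m$ increases only when a follower joins the network. It then increases by at most $\delta$, and $q_l\ge1$.

**Definition 2.** The pair $(R,\tau)$ is *scalably stable* if one finite constant bounds $\langle m\rangle$ for all OMAS satisfying Assumptions 1–3 and all initial states.

The time average is needed here. By Theorem 2(iii), no dwell time makes the peaks of $m$ size-independent.

*Remark 1.* Let $\mathcal L$ be the union of the leader groups. The synchronization error of [8] is the vector $\bar e$ of edge states of $x-x^*$, where $x^*$ is the limit of (1) with the current mode frozen. Since $\|x^*\|_\infty\le b$, we have $\|\bar e\|_\infty\le2m+4b$.

## IV. Lyapunov Functions for Directed Signed Laplacians

We use Lyapunov functions that depend on the digraph only through its influence weights. Let $\psi$ be even and convex, vanish on $[-b,b]$, and have a locally Lipschitz derivative. Put

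$$V=\sum_{i\in\mathcal F}\mu_i\psi(x_i),\qquad \Psi(v)=\int_0^v\sqrt{\psi''(r)}\,dr .$$

Our main choice, for $a>0$, is

$$\psi(v)=e^{r(v)}-1-r(v),\qquad r(v)=a(|v|-b)_+ . \tag{2}$$

For this choice, $\Psi(b+m)=2(e^{am/2}-1)$.

**Lemma 1.** *Let the leaders' states lie in $[-b,b]$. Suppose that the mode $\phi$ is reciprocal or that $\psi$ is given by (2). Then, along (1),*

$$\dot V\le-\mathcal E_\phi\big(\Psi(x_{\mathcal F})\big)\le-\Psi(b+m)^2/R_\phi. \tag{3}$$

*Proof.* Let $B(v,u)=\psi(v)-\psi(u)-\psi'(u)(v-u)$, and let $p_i$ be the point of $[-b,b]$ nearest to $x_i$. For a follower $j$,

$$\psi'(x_i)(s_{ij}x_j-x_i)=-B(s_{ij}x_j,x_i)+\psi(x_j)-\psi(x_i).$$

For a leader $j$, the left side is at most $\psi'(x_i)(p_i-x_i)=-B(p_i,x_i)-\psi(x_i)$.

Multiply by $\mu_i|a_{ij}|$ and sum. The total coefficient of $\psi(x_i)$ is $-c_{0i}$, and $\psi(x_i)=B(x_i,p_i)$. Since $\psi$ is even, $-\dot V$ is therefore at least the sum, over pairs $\{i,j\}\subset\mathcal F\cup\{0\}$, of

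$$c_{ij}B(v,u)+c_{ji}B(u,v). \tag{4}$$

Here $i\in\mathcal F$ and $u=x_i$, while $v=s_{ij}x_j$ if $j\in\mathcal F$ and $v=p_i$ if $j=0$. As $\Psi$ is odd and $\Psi(p_i)=0$, it suffices to bound (4) below by $w_{ij}(\Psi(v)-\Psi(u))^2$.

By the Cauchy–Schwarz inequality,

$$B(v,u)+B(u,v)=(v-u)\int_u^v\psi''\ge(\Psi(v)-\Psi(u))^2.$$

This settles the reciprocal case, where $c_{ij}=c_{ji}$ for all pairs, including those containing $0$.

For (2), it remains to show that $B(v,u)\ge\frac18(\Psi(v)-\Psi(u))^2$ for all $u,v$. Suppose first that $u,v$ both lie in $[b,\infty)$, or both in $(-\infty,-b]$. With $U=e^{r(u)/2}$ and $Y=e^{r(v)/2}$,

$$B(v,u)=Y^2-U^2-2U^2\ln(Y/U)\ge(Y-U)^2=\tfrac14(\Psi(v)-\Psi(u))^2 .$$

In general, $B(v,u)$ is the integral of $|v-r|\psi''(r)$ over the interval between $u$ and $v$. It is thus at least the sum of the values of $B$ on the pieces of this interval in the two half-lines, with the same orientation. If $\Delta_1,\Delta_2$ are the increments of $\Psi$ on these pieces, then

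$$B(v,u)\ge\tfrac14(\Delta_1^2+\Delta_2^2)\ge\tfrac18(\Delta_1+\Delta_2)^2 .$$

This proves the first inequality in (3). The second follows from Definition 1. ∎

## V. Main Results

### A. Stability above the threshold

Let $W(t)=\sup_{s\le t}\sum_i\mu_i(s)$. For unit weights, this is the largest number of followers so far. By Assumption 2, $W(t)\le W(0)+Q+t/\tau$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\tau>R/4$. Choose $a>0$ such that $\kappa:=e^{aQ\delta}\sqrt{R/(4\tau)}<1$. Then*

$$\langle m\rangle\le\frac2a\ln\frac1{1-\kappa}, \tag{5}$$

$$m(t)\le\frac1a\ln W(t)+C\qquad\text{for all }t\ge T_0 . \tag{6}$$

*The constant $C$ depends only on $a,R,\tau,Q,\delta$. The time $T_0$ depends only on these and on $m(0)$ and $W(0)$.*

The choice $a=\ln(4\tau/R)/(4Q\delta)$ gives $\kappa=(R/(4\tau))^{1/4}$ and makes both bounds proportional to $\delta$.

*Proof.* Use (2) with the current value of $b$, and let $f=e^{am/2}$. Between switches, Lemma 1 gives $\dot V\le-\frac4R(f-1)^2$. At a switch, an increase of $b$ or a decrease of a weight can only lower $V$. Since $\psi(x_i)\le f^2$,

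$$V(t_l)-V(t_l^-)\le q_lf(t_l)^2 .$$

We charge each jump to an earlier time interval. Fix $s\le t$, and let $l$ and $j$ range over the switches in $(s,t]$. Put

$$r_l=\min_{j\ge l}\Big(t_j-\tau\sum_{i=l}^jq_i\Big),\qquad \mathcal J_l=[r_l,\,r_l+\tau q_l).$$

We have $r_l+\tau q_l=\min\{t_l,r_{l+1}\}$, where the second entry is omitted for the last switch. Hence the intervals $\mathcal J_l$ are disjoint.

Assumption 2 gives $\mathcal J_l\subset[t_l-\tau Q,t_l]$. It also shows that followers join at no more than $2Q$ instants of this window. Replace $f$ by the constant $f(s)$ before time $s$. By (M), $f(t_l)^2\le e^{2aQ\delta}f^2$ on $\mathcal J_l$, so

$$\sum_lq_lf(t_l)^2\le Qe^{2aQ\delta}f(s)^2+\frac{4\kappa^2}R\int_s^tf^2 .$$

With $f_*=1/(1-\kappa)$, we have the identity

$$(f-1)^2-\kappa^2f^2=\kappa(1-\kappa)(f^2-f_*^2)+(1-\kappa)(f-f_*)^2 .$$

Combining these facts with $V(s)\le W(s)f(s)^2$ yields

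$$V(t)+\frac{4\kappa(1-\kappa)}R\int_s^t(f^2-f_*^2)\le\big(W(s)+Qe^{2aQ\delta}\big)f(s)^2. \tag{7}$$

Take $s=0$. Since $V\ge0$, the upper time average of $e^{am}$ is at most $f_*^2$. Jensen's inequality gives (5).

Inequality (7) with $s=0$ also shows that $f\le2f_*$ at some time before a $T_0$ of the stated kind. For $t\ge T_0$, let $s=\sup\{t'\le t:f(t')\le2f_*\}$. By (M), $f(s)^2\le4e^{a\delta}f_*^2$, and the integral in (7) is nonnegative. Since the weights are at least one, $V\ge e^{am}-1-am\ge\frac12e^{am}-1$. Therefore

$$e^{am(t)}\le2+8e^{a\delta}f_*^2\big(W(t)+Qe^{2aQ\delta}\big),$$

which implies (6). ∎

For structurally balanced networks without leaders, we have the following.

**Corollary 1.** *Let all modes be leaderless and strongly connected, with $s_{ij}=\varsigma_i\varsigma_j$ for signs $\varsigma_i$ that do not change in time. Put $z_i=\varsigma_ix_i$ and $\mathcal I(t)=[\min_iz_i,\max_iz_i]$. Suppose that Assumption 2 holds, that newcomers have $z_i(t_l)$ within $\delta$ of $\mathcal I(t_l^-)$, and that every mode satisfies*

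$$(\max_if_i-\min_if_i)^2\le R\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2\quad\text{for all }f.$$

*If $\tau>R/4$, then (5) and (6) hold with $m$ replaced by half the length of $\mathcal I$.*

*Proof.* The vector $z$ obeys the cooperative protocol, so $\mathcal I(t)$ shrinks between switches. We define a moving center $z_0$. Choose $z_0(0^-)\in\mathcal I(0)$ and put $t_0=0$. On $[t_l,t_{l+1})$, let $z_0(t)$ be the point of $\mathcal I(t)$ nearest to $z_0(t_l^-)$.

Take $V=\sum_i\mu_i\psi(z_i-z_0)$, with $b=0$ in (2), and $\tilde m=\max_i|z_i-z_0|$. The center is Lipschitz between switches and moves only by projection onto $\mathcal I$. Such a motion increases no distance $|z_i-z_0|$. Hence (M), the jump estimate and the first inequality in (3) remain valid.

Because $z_0\in\mathcal I$, the largest and smallest entries of $\Psi(z-z_0\mathbf 1)$ differ by at least $\Psi(\tilde m)$. Thus $\dot V\le-\Psi(\tilde m)^2/R$ almost everywhere. The proof of Theorem 1 now applies to $\tilde m$, which lies between half the length of $\mathcal I$ and its length. ∎

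### B. Instability at and below the threshold

Call an OMAS *elementary* if it has the following properties.

- There is one leader, and all initial states are zero.
- All modes are unweighted, cooperative and reciprocal, with resistance at most $R$.
- Switches occur only at multiples of $\tau$.
- At each switch at most one agent joins, with a state within $\delta$ of that of an incumbent neighbor.

An elementary OMAS satisfies Assumptions 1–3 with $Q=1$.

**Theorem 2.** *Let $R,\tau,\delta>0$.*

*(i) If $\tau\le R/4$, some elementary OMAS, with unbounded population, has $\langle m\rangle=\infty$.*

*(ii) If $\tau<R/4$, there is $\alpha>0$ such that, for all large $N$, some elementary OMAS with at most $N$ followers has $\liminf_{t\to\infty}m(t)\ge\delta N^\alpha$.*

*(iii) For every $\tau$, there is $c>0$ such that, for all large $N$, some elementary OMAS with at most $N$ followers has $\limsup_{t\to\infty}m(t)\ge c\,\delta\ln N$.*

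*Consequently, by Theorem 1, the pair $(R,\tau)$ is scalably stable if and only if $\tau>R/4$.*

The construction uses a chain of groups whose sizes decrease geometrically. From time to time, the smaller groups are raised above a larger one. Newcomers then copy the highest group and carry its error down the chain. We first define the system and then prove two lemmas about it.

**Parameters.** Fix a rational $\xi\in(0,\frac12)$ and set

$$\theta=(1-\xi)^2,\qquad g_j=\Big\lceil\frac{(1-\xi)^{-j}}{R\xi}\Big\rceil,\qquad \gamma=\tau(1-\theta)\sum_{j\ge0}\theta^jg_j,\qquad \lambda=(1-\xi^2)\,\theta\Big(1+\frac1\gamma\Big).$$

Summing geometric series gives

$$\sum_{j=0}^{n-1}\frac1{g_j}\le R\big(1-(1-\xi)^n\big),\qquad \gamma\le\frac{\tau(2-\xi)}{R\xi}+\tau. \tag{8}$$

Hence, as $\xi\to0$,

$$\lambda\ge1+\Big(\frac R{2\tau}-2\Big)\xi-O(\xi^2). \tag{9}$$

The number $\lambda$ will be the amplification per group, and (9) is where the threshold $R/4$ enters.

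Let $\eta=\xi^2/5$. Choose integers $H,K_0,K$, in this order, such that

$$H\ge2(1+2\gamma)/\eta,\qquad(1-\tau g_0/H)^{K_0}\le\eta,\qquad K\ge\max\{K_0,2\}/\eta,$$

and such that $\Lambda=K/\theta$ is an integer. For integers $n,P\ge1$ and $1\le k\le n$, put

$$T_k=P\Lambda^{n-k},\qquad N_k=HT_k,\qquad M_k=N_k+\dots+N_n .$$

**Topologies.** The followers occupy $M_1$ positions, divided into groups $\mathcal B_k$ of size $N_k$. Topology $\phi\in\{1,\dots,n\}$ is a chain of the $\phi$ cliques

$$\mathcal B_1,\ \dots,\ \mathcal B_{\phi-1},\ \mathcal B_\phi\cup\dots\cup\mathcal B_n .$$

The $k$th clique is joined to the previous one, or to the leader if $k=1$, by $g_{\phi-k}$ edges called *links*. No follower lies on two links. This is possible when $P\ge2g_n$.

**Steps.** Mark one position in each group. A *step of type $\phi$* begins with the following switch.

1. The marked agent of $\mathcal B_1$ leaves.
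2. For $2\le k\le\phi$, the marked agent of $\mathcal B_k$ moves to the marked position of $\mathcal B_{k-1}$.
3. A newcomer takes the marked position of $\mathcal B_\phi$. Its state is $\delta$ plus the state at a fixed unmarked position of $\mathcal B_\phi$.

Topology $\phi$ then runs for time $\tau$.

**Schedule.** Let the word $U_n$ consist of $T_n$ steps of type $n$. For $k<n$, let $U_k$ consist of $K$ copies of $U_{k+1}$ followed by $(1-\theta)T_k$ steps of type $k$. Since $KT_{k+1}=\theta T_k$, the length of $U_k$ is $T_k$. The system rests at zero in topology $1$ until time $\tau$, and then repeats $U_1$ forever.

Let $\gamma_k$ be the average of $\tau g_{\phi-k}$ over the steps of $U_k$. In $U_k$, a type $\phi$ with $k\le\phi<n$ has frequency $(1-\theta)\theta^{\phi-k}$, and type $n$ has frequency $\theta^{n-k}$. As $g_j$ is nondecreasing, $\tau g_0\le\gamma_k\le\gamma$. Define

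$$I_k=\xi\delta\sum_{j=0}^{n-k}\lambda^j,\qquad d_k=\frac{I_k}{\gamma_k}\ge\frac{I_k}\gamma\ge\frac{\xi\delta}\gamma .$$

**Reduced model.** We approximate the states in $\mathcal B_k$ by a single number $y_k$, initially zero, and we put $y_0\equiv0$. In a step of type $\phi$, let $\hat y_k=y_k$ for $k<\phi$ and $\hat y_\phi=M_\phi^{-1}\sum_{j\ge\phi}N_jy_j$. The update is

$$
y_k^+=\begin{cases}
y_k+\dfrac{y_{k+1}-y_k+\tau g_{\phi-k-1}(\hat y_{k+1}-y_k)-\tau g_{\phi-k}(y_k-y_{k-1})}{N_k},&k<\phi,\\[2ex]
\hat y_\phi+\dfrac{\delta-\tau g_0(\hat y_\phi-y_{\phi-1})}{M_\phi},&k\ge\phi .
\end{cases}\tag{10}
$$

For fixed $k$ and a step of type $\phi\ge k$, write $D=\tau g_{\phi-k}/N_k$. Write $A=(1+\tau g_{\phi-k-1})/N_k$ if $\phi>k$, and $A=0$ if $\phi=k$. Summing over one copy of $U_k$ gives

$$\sum D=\frac{\gamma_k}H,\qquad\sum A=\frac{\theta(1+\gamma_{k+1})}H\ \ (k<n),\qquad\sum(A+D)\le\frac\eta2 . \tag{11}$$

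In particular, each right side of (10) is a convex combination of $y_0,\dots,y_n$ plus a nonnegative constant. We also have $N_k/M_k\ge1-1/\Lambda\ge1-\eta/2$. Below, "throughout" means at the beginning and end of every step.

**Lemma 2.** *Consider $K$ consecutive copies of $U_k$ in (10). Suppose that $y_{k-1}\ge\beta$ throughout, and that $\min_{j\ge k}y_j\ge\beta$ initially. Then $\min_{j\ge k}y_j\ge\beta+d_k$ throughout the last $K-K_0$ copies.*

*Proof.* We use downward induction on $k$. By translation, take $\beta=0$. Let $u=\min_{j\ge k}y_j$ and $\omega=\gamma_k/H$.

In each step, the weight of $y_{k-1}$ in the updates of $y_k,\dots,y_n$ is at most $D$. Hence $u^+\ge(1-D)u\ge0$. If a copy of $U_k$ starts with $u=u_0$, then $u\ge\beta':=(1-\omega)u_0$ throughout that copy.

Let $v=y_k-\beta'$, which starts at $\omega u_0$ or more. In a step of type $\phi>k$,

$$v^+\ge(1-A-D)v-Du_0 .$$

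By the induction hypothesis with base level $\beta'$, we may add $Ad_{k+1}$ to the right side during the last $K-K_0$ copies of $U_{k+1}$. These copies account for a fraction at least $1-\eta$ of $\sum A$.

In a step of type $k$, with $\hat v=\hat y_k-\beta'$,

$$v^+\ge(1-D)\hat v-Du_0+\frac{N_k}{M_k}\cdot\frac\delta{N_k}.$$

Here $\hat v\ge(N_k/M_k)v$ in the first such step, and $\hat v=v$ afterwards. There are at least $(1-\theta)T_k$ steps of type $k$.

By (11), the product of $N_k/M_k$ and all the factors $1-A-D$ is at least $1-\eta$. Put

$$J=\theta(1+\gamma_{k+1})d_{k+1}+(1-\theta)\delta .$$

If $k=n$, the first term is omitted and no induction hypothesis is used. Unrolling the recursions shows that, at the end of the copy,

$$v\ge(1-\eta)\omega u_0-\omega u_0+(1-\eta)^2J/H .$$

At that moment $y_k=\dots=y_n$, so

$$u\ge\big(1-(1+\eta)\omega\big)u_0+(1-\eta)^2J/H .$$

Since $\omega\ge\tau g_0/H$, after $K_0$ or more copies we have $u\ge(1-\eta)^3J/((1+\eta)\gamma_k)$. Within a copy, $u$ stays above $1-\eta$ times its starting value. Thus, throughout the last $K-K_0$ copies,

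$$u\ge\frac{(1-\eta)^5J}{\gamma_k}\ge\frac{(1-\xi^2)J}{\gamma_k}\ge\frac{\lambda I_{k+1}+\xi\delta}{\gamma_k}=d_k .$$

Here $I_{n+1}=0$, and we used $\gamma_{k+1}\le\gamma$ and $(1-\xi^2)(1-\theta)\ge\xi$. ∎

**Lemma 3.** *There is an integer $C_1$, independent of $n$, such that the following holds for $P=C_1^n$. All topologies have resistance at most $R$. At the end of each of the first $KT_1$ steps, every state in $\mathcal B_k$ is within $\xi\delta/(2\gamma)$ of $y_k$.*

*Proof.* Constants in $O(\cdot)$ are independent of $n$ and $P$. Let $G=g_n=O(2^n)$.

Send a unit flow from a follower to the leader, split equally among the links between consecutive cliques. Inside a clique $\mathcal C$, the flow must carry one probability vector to another. If $p$ is their difference, the edge flows $(p_i-p_j)/|\mathcal C|$ do this with energy $\|p\|_2^2/|\mathcal C|\le2/P$. By (8) and Thomson's principle, the resistance is at most $R$ once $2n/P\le R(1-\xi)^n$.

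All states are nonnegative. Let $X$ be their supremum over the first $KT_1$ steps, and write $\bar x_S$ for the mean over a set $S$. In a clique $\mathcal C$,

$$\dot x_i=|\mathcal C|(\bar x_{\mathcal C}-x_i)+\ell_i,$$

where $|\ell_i|\le X$ and at most $2G$ of the link terms $\ell_i$ are nonzero. Every group has at least $P$ members. At time $t$ into a step, for $i\in\mathcal C$ and $\mathcal B_k\subset\mathcal C$, we therefore have

$$\dot{\bar x}_{\mathcal C}=O\Big(\frac{GX}P\Big),\qquad|x_i-\bar x_{\mathcal C}|\le Xe^{-Pt}+\frac{2X}P,\qquad|\bar x_{\mathcal B_k}-\bar x_{\mathcal C}|\le Xe^{-Pt}+O\Big(\frac{GX}{P^2}\Big).$$

Compare one true step with (10), evaluated at the true group means just before the step.

- Before the switch, each agent is within $O(X/P)$ of its group mean. So the switch changes each clique's sum by the amount in (10), up to $O(X/P)$.
- The switch changes each clique's mean by $O(X/P)$. So each link between cliques $k$ and $k-1$, the leader being clique $0$, transfers $\tau(\hat y_k-\hat y_{k-1})+O(GX/P)$ during the step.
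- At the end of the step, each group mean is within $O(GX/P^2)$ of its clique's mean.

Thus the group means obey (10) with an error $O(G^2X/P^2)$ per step. The recursion (10) is nonexpansive in the maximum norm, so these errors at most add. There are $O(P\Lambda^n)$ steps. At the end of each, every state is therefore within $\zeta X$ of its $y_k$, where $\zeta=O(G^2\Lambda^n/P)$.

The largest $y_k$ grows by at most $\delta/P$ per step, so $X\le O(\delta\Lambda^n)+\zeta X+\delta$. For $P=C_1^n$ with $C_1$ large, we have $\zeta\le\frac12$, and hence

$$\zeta X=O\big(\delta\,(4\Lambda^2/C_1)^n\big).$$

A large enough $C_1$ makes this at most $\xi\delta/(2\gamma)$ for all $n\ge1$. It also ensures $P\ge2G$ and $2n/P\le R(1-\xi)^n$. ∎

*Proof of Theorem 2.* With $P=C_1^n$, the system is elementary and has at most $2H(C_1\Lambda)^n$ followers.

Fix $p\le n$. Apply Lemma 2 successively for $k=1,\dots,p$, with $\beta=d_1+\dots+d_{k-1}$. In the $K$th copy of $U_1$, a fraction at least $(\theta(1-\eta))^{p-1}$ of the steps then end with $y_n\ge d_1+\dots+d_p$. By Lemma 3, $m$ is at least half this sum at the end of those steps. By (M), the same holds during them.

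Indexed by position, the system is periodic, and its evolution preserves the entrywise order. It starts at zero and stays nonnegative, so each period dominates the previous one. Therefore, in every period from the $K$th on,

$$m\ge\frac{I_1+\dots+I_p}{2\gamma}\quad\text{for a fraction at least }\big(\theta(1-\eta)\big)^{p-1}\text{ of the time.} \tag{12}$$

For (ii) and (iii), take the largest $n$ with $2H(C_1\Lambda)^n\le N$, so that $n$ is of order $\ln N$.

To obtain (iii), fix any $\xi$ and take $p=n$. Then $\limsup m\ge n\xi\delta/(2\gamma)$.

To obtain (ii), use (9) to choose $\xi$ with $\lambda>1$, and take $p=1$. Then $\liminf m\ge\xi\delta\lambda^{n-1}/(2\gamma)$, so any $\alpha<\ln\lambda/\ln(C_1\Lambda)$ works.

For (i), inequality (9) gives $\lambda\ge1-O(\xi^2)$. Take $p=\lceil1/\xi\rceil$ and $n=p+\lceil\xi^{-2}\rceil$. Let $c$ denote positive constants independent of small $\xi$. Then $I_k\ge c\delta/\xi$ for $k\le p$, while $\gamma=O(1/\xi)$ and the fraction in (12) is at least $c$. The long-run average of $m$ is thus at least $c\delta/\xi$.

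Letting $\xi\to0$, choose periodic systems of increasing sizes, the $r$th having long-run average greater than $r$. By order preservation, this remains true from any nonnegative initial state. Run the $r$th system until the average of $m$ since time zero exceeds $r/2$. Then add one agent every $\tau$, each copying a neighbor, until the next size is reached.

During this growth, let the $N$ current followers form a clique and all listen to the leader. The resistance is $2/(N+1)\le2/P\le R$. The resulting OMAS is elementary and has $\langle m\rangle=\infty$. ∎

### C. The error of an individual topology

Theorem 2 concerns the whole class of modes with resistance at most $R$. The next result shows that resistance also governs the error of each cooperative topology separately. Its first part gives a polynomial upper bound to accompany Theorem 2(ii).

**Theorem 3.** *Let $\rho=R/\tau$.*

*(i) Let Assumptions 1–3 hold with $Q=1$. Let all modes be reciprocal, possibly signed, with at most $N$ followers. Then*

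$$\limsup_{t\to\infty}m(t)\le\delta(\rho N+1)e^{\rho+1}.$$

*(ii) Let $\mathcal G$ be any unweighted cooperative reciprocal mode of resistance $R$, with leaders at zero, and let $\tau>16$. There is an OMAS satisfying Assumption 1, with one replacement every $\tau$ and all modes isomorphic to $\mathcal G$, such that*

$$\limsup_{t\to\infty}m(t)\ge\delta\exp\big((1-4/\sqrt\tau)\rho-3\big).$$

*Proof of (i).* The instants with $q_l\ne0$ have $q_l=1$ and are at least $\tau$ apart. If there are finitely many, add fictitious ones. Let $m_k$ be the error just before the $k$th such instant.

Fix $k$, and put $n=\lfloor\rho N\rfloor+1$, $D=\rho+1$ and $Z=m_k+n\delta$. Choose $\psi$ with

$$\psi''(v)=(Z+b-|v|)^{-2}\quad\text{for }0<|v|-b<(1-e^{-D})Z,$$

and $\psi''=0$ elsewhere. From just before the $k$th instant until just before the $(k+n)$th, we have $m\le Z$. Hence $\psi(x_i)\le\psi(b+Z)=D$ during this time.

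Suppose that $m_{k'}\ge(1-e^{-D})Z$ for all $k<k'\le k+n$. By (M), $\Psi(b+m)=D$ between the $k$th and $(k+n)$th instants. Lemma 1 then gives

$$0\le ND+nD-n\tau D^2/R=D(N-n/\rho)<0,$$

a contradiction. So $m_{k'}<(1-e^{-D})(m_k+n\delta)$ for some $k<k'\le k+n$.

Iterating gives a subsequence with gaps at most $n$ and upper limit at most $n\delta(e^D-1)$. Between its terms, $m$ rises by at most $n\delta$. Thus $\limsup m\le n\delta e^D$.

*Proof of (ii).* Write $L$ for $L_{\mathcal F}$. Choose position $1$ with $[L^{-1}]_{11}=R$, and let $h=L^{-1}\mathrm e_1$, extended by zero to the leaders. By the maximum principle, we can number the $N$ follower positions so that $R=h_1\ge\dots\ge h_N\ge0$.

For $c\ge0$, summing $Lh=\mathrm e_1$ over $\{h>c\}$ shows that the differences $h_i-h_j$ on edges leaving this set sum to at most $1$. Hence $|h_i-h_j|\le1$ on every edge, and $\sum_ja_{ij}(h_i-h_j)^2\le2$ at every follower. Put

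$$\omega=\tau^{-1/2},\qquad\beta=(1-4\omega)/\tau,\qquad\Gamma=\delta e^{\beta R-3},\qquad x^*=\Gamma(\mathbf 1-e^{-\beta h}),\qquad x'=e^{-\tau L}x^* .$$

Since $e^r-1\le r+r^2$ for $|r|\le1$, every follower $i$ satisfies

$$\sum_ja_{ij}(e^{-\beta h_j}-e^{-\beta h_i})\le3\beta e^{-\beta h_i},\qquad\sum_ja_{ij}(e^{\omega h_j}-e^{\omega h_i})\le2\omega^2e^{\omega h_i}. \tag{13}$$

The first inequality and the comparison principle give $\Gamma-x_1'\le\Gamma e^{3\beta\tau-\beta R}\le\delta$. Thus $x_1'+\delta\ge\Gamma$.

Next, fix $k\le N$. Let $S=\{1,\dots,k-1\}$ and $F(c)=\min\{1,e^{2+\omega(c-h_k)}\}$. Since $\mathbf 1_S\le e^{\omega(h-h_k)}$, the second inequality in (13) gives $e^{-tL}\mathbf 1_S\le F(h)$ for $t\le\tau$.

By concavity, $Lx^*\ge0$. The bound on the edges leaving $\{h>c\}$ gives

$$\mathbf 1_{\{h>c\}}^\top Lx^*\le\Gamma\beta e^{\beta(1-c)}.$$

This also holds for $c<0$, where the left side is $\mathbf 1^\top Lx^*\le\Gamma\beta$. Writing $F(h)=\int F'(c)\mathbf 1_{\{h>c\}}\,dc$ and using the symmetry of $L$, we obtain

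$$
\begin{aligned}
\sum_{i<k}(x_i^*-x_i')&=\int_0^\tau(e^{-tL}\mathbf 1_S)^\top Lx^*\,dt\le\tau\Gamma\beta\int_{\mathbb R}F'(c)e^{\beta(1-c)}\,dc\\
&=\Gamma e^{-\beta h_k}\,\frac{\tau\beta\,e^{\beta+2\beta/\omega}}{1-\beta/\omega}\le\Gamma e^{-\beta h_k}\,\frac{(1-4\omega)e^{3\omega}}{1-\omega}\le\Gamma-x_k^* .
\end{aligned}
$$

Let agent $N$ leave, and let a newcomer join with state $x_1'+\delta$. The new list of states is

$$x''=(x_1'+\delta,\ x_1',\ \dots,\ x_{N-1}').$$

For every $k$, its first $k$ entries sum to at least $x_1^*+\dots+x_k^*$. So $x''$ weakly majorizes $x^*$. Weak majorization implies that $x^*\le\Pi x''$ for some convex combination $\Pi$ of permutation matrices [19, Chs. 2 and 5].

Perform this replacement every $\tau$. After each one, assign the agents to the positions of $\mathcal G$ by an independent random permutation with mean $\Pi$. The expected state evolves by an order-preserving affine map, which is a contraction because $\|e^{-\tau L}\|_\infty<1$. This map sends $x^*$ above itself, so its fixed point is at least $x^*$.

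The expected state of the newcomer therefore converges to a limit of at least $\Gamma$. The states are uniformly bounded, again by contraction. By Fatou's lemma, some realization has $\limsup m\ge\Gamma$. ∎

*Remark 2.* Resistance matters even without relabelling. Keep any reciprocal signed mode of finite resistance fixed, with leaders at zero, and choose $i$ with $[L_{\mathcal F}^{-1}]_{ii}=R_\phi$. Every $\tau$, replace agent $i$ by one with state $x_i+\delta$. The state stays bounded, and integrating (1) shows that its time average tends to $\delta L_{\mathcal F}^{-1}\mathrm e_i/\tau$. Hence $\langle m\rangle\ge\delta R_\phi/\tau$. With Theorem 1, a family of such modes admits a uniform bound on $\langle m\rangle$ for some dwell time if and only if its resistances are bounded.

## VI. Examples

Consider an unweighted reciprocal mode with at most one leader, and let $\lambda_1>0$ be the smallest eigenvalue of $L_{\mathcal F}$. For unit gain and isomorphic consecutive modes, the condition in [8] is at least as strong as $\tau\ge\lambda_{\max}(P_\phi)\ln3$, where $P_\phi$ solves the Lyapunov equation used there. Testing that equation on an eigenvector gives $\lambda_{\max}(P_\phi)\ge1/(2\lambda_1)$.

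Since $R_\phi\le1/\lambda_1$, the threshold $R_\phi/4$ is always smaller. The hypotheses and conclusions of the two results differ, however: [8] assumes bounded jumps of the edge errors and bounds their ultimate norm.

In the table, a *pinned* graph is cooperative and has exactly one follower listening to the leader. Testing with $\mathbf 1$ then gives $\lambda_1\le1/N$.

| Graph on $N$ followers | $1/\lambda_1$ | $R_\phi/4$ |
|---|---|---|
| Path pinned at one end | $\Theta(N^2)$ | $N/4$ |
| Leaderless ring with one antagonistic edge | $\Theta(N^2)$ | $N/16$ |
| Pinned square grid | $\ge N$ | $O(\ln N)$ |
| Pinned cubic grid | $\ge N$ | $O(1)$ |
| Pinned complete graph | $\ge N$ | $\frac14+\frac1{2N}$ |

The last two families can grow forever at a constant arrival rate with a bounded average error.

For a directed example, take a platoon of $N\ge2$ followers, each listening to its predecessor with either sign. Unit weights are admissible. The conductances $w_{ij}$ form a cycle of $N+1$ edges of value $\frac18$ through node $0$, so $R_\phi\le2(N+1)$. For platoons of at most $N$ followers, Theorem 1 thus applies whenever $\tau>(N+1)/2$, however often the vehicles change order.

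## VII. Conclusion

For first-order OMAS over signed digraphs of resistance at most $R$, with bounded newcomer overshoot, the time-averaged containment error has a size-independent bound exactly when the dwell time per unit of turnover exceeds $R/4$. On reciprocal graphs, the worst ultimate error changes at this value from logarithmic growth to at least power-law growth in the number of agents.

The threshold is sharp for the class as a whole and is attained by reciprocal graphs. We do not claim that the factor $\frac18$ assigned to one-way edges is optimal, and strongly unbalanced digraphs may need large influence weights. The best exponent $\alpha$ in Theorem 2(ii), and the threshold for higher-order agents, remain open.
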